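# A Riccati Equation with the Optimal Worst-Case Noise Margin for Linear Control of Higher Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much noise tolerance is lost when risk-averse control of a linear system with independent and identically distributed (i.i.d.) matrices is restricted to linear feedback. It also determines how much is lost when a static gain must be designed in polynomial time. Risk is the $L^{p/2}$ norm of the infinite-horizon quadratic cost, where $p>2$. The system matrices are affine in independent copies of a fixed centered random vector with a finite $p$-th moment. In the worst case over such plants, both losses equal the $(2,p)$-hypercontractivity constant $H$ of that vector. For Gaussian matrices, $H=\sqrt{p-1}$.

A stochastic Riccati equation whose noise covariance is multiplied by $H^2$ attains this factor in every dimension. Whenever a causal controller has finite risk under $H$ times stronger noise, the equation yields a static gain with no larger risk. No smaller factor is possible, even for time-varying linear controllers with unlimited memory and plants with two states and one input. The design takes polynomial time for polynomially bounded costs and any factor above $H$. Unless P = NP, no polynomial-time design achieves a factor below $H$, even when compared only with the best static gain.

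## 1 Introduction

Linear systems with i.i.d. matrices describe random sampling, lossy communication, and noise that scales with the state or the input. Their mean quadratic cost is minimized by a static linear gain obtained from a Riccati equation (De Koning, 1982). A small mean says little about bad outcomes, because products of random matrices typically produce power-law tails (Kesten, 1973). Higher moments are therefore natural measures of risk for these systems.

Risk-sensitive design is harder than risk-neutral design. For additive Gaussian noise, linear feedback remains optimal under an exponential criterion (Jacobson, 1973). For random matrices, the optimal risk-averse feedback can be nonlinear. To keep the controller linear, Ito et al. (2019, 2023) reweight the distribution of the matrices and solve weighted stochastic Riccati (WSR) equations. They prove optimality for the reweighted mean cost, and mean-square stability for small sensitivity parameters. They demonstrate the reduction of bad outcomes by simulation and ask which further optimal controllers other weights can provide.

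That question depends on what a linear design can achieve for the actual distribution of the cost. A weight might fall short because every linear controller does. It might also fall short because a good gain exists but is hard to find. Both obstacles are known in other settings. Nonlinear feedback can succeed where linear feedback fails under worst-case uncertainty (Petersen, 1985; Blanchini and Megretski, 1999; Shakouri et al., 2026). Gain design is NP-hard with interval constraints (Blondel and Tsitsiklis, 1997) or with output feedback (Löfberg, 2026). Approximation guarantees for risk-averse control have been studied for additive noise (Sopasakis and Vlahakis, 2026). These results do not quantify either obstacle for unconstrained state feedback with random matrices.

This paper computes both losses exactly, in terms of the tolerable noise level, for every moment order $p>2$ and every noise source with a finite $p$-th moment. There are three results.

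1. **Risk guarantee.** A Riccati equation with noise inflated by the hypercontractivity constant $H$ bounds the $L^{p/2}$ norm of the actual total cost. The bound is at most the optimal nonlinear risk at $H$ times the noise level (Theorem 1). For Gaussian and Laplace parameters, this equation is a WSR equation with an explicit weight.

2. **Exact price of linearity.** For every $K\in[1,H)$, there is a plant with two states, one input, and two independent noise sources on which nonlinear feedback tolerates $K$ times as much noise as any linear controller (Theorem 2). The linear controller may be time-varying and use the whole state history. Hence no choice of weight improves the worst-case factor $H$.

3. **Exact price of tractability.** For polynomially bounded costs, static gain design is solvable in polynomial time with any noise factor above $H$, and is NP-hard with any factor below $H$ (Theorem 3). In particular, when Gaussian matrices and a finite cost variance are considered, the threshold is exactly $\sqrt3$.

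Theorem 1 is a short application of known ideas. Hypercontractivity goes back to Bonami (1970) and Nelson (1973), and Krakowiak and Szulga (1988) treat general random multilinear forms. Lê (2016) used it to compare moments of linear stochastic equations at different noise levels. Inflated multiplicative noise has also served as a tool for robust design (Gravell et al., 2020). The main new results are the two converses, Theorems 2 and 3.

Section 2 formulates two problems, which Sections 3 and 4 solve. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

**Notation.**

- $|v|$ is the Euclidean norm of a vector $v$, and $[v]_j$ is its $j$-th component.
- $\|X\|_p:=(\mathrm E|X|^p)^{1/p}$ for a random vector $X$.
- $\mathrm E_Y$ averages over $Y$, with all other independent noise variables held fixed.
- $\succeq$ and $\succ$ are the semidefinite and definite orders on symmetric matrices.

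## 2 Problem setting

### 2.1 Target systems

Fix $p>2$ and a *source* $\xi$, that is, a random vector in $\mathbb R^d$ with mean zero, identity covariance, and $\|\xi\|_p<\infty$. A *plant of type $\xi$* is a system

$$
x_{t+1}=A_tx_t+B_tu_t,\qquad
[A_t\;\,B_t]=[A^{(0)}\;B^{(0)}]+\sigma\sum_{j=1}^{kd}[\Lambda_t]_j\,[A^{(j)}\;B^{(j)}].
\tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_0$ is deterministic. The vectors $\Lambda_t$ are i.i.d., and each consists of $k$ independent copies of $\xi$. The integers $n,m,k$ and the coefficient matrices are arbitrary. The scalar $\sigma\ge0$ is the *noise level*.

Every system with i.i.d. matrices having finite $p$-th moments has this form for some source. When $\xi$ is a standard normal scalar, (1) covers all jointly Gaussian pairs $(A_t,B_t)$.

### 2.2 Main problems

Given $Q\succ0$ and $R\succ0$, define the total cost and its risk by

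$$
J:=\sum_{t=0}^\infty\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad
J_p(u,x_0;\sigma):=\|J\|_{p/2}.
\tag{2}
$$

We write $J_2:=\mathrm E[J]$, so $J_2\le J_p$. For $p=4$, finite risk means that $J$ has finite mean and variance.

**Definition 1 (Controller classes).** A controller is

- *causal* if $u_t$ is a measurable function of $x_0,\Lambda_0,\dots,\Lambda_{t-1}$ and an independent random seed;
- *linear* if $u_t=-\sum_{s=0}^tL_{t,s}x_s$ for deterministic matrices $L_{t,s}$;
- *static* if $u_t=-Lx_t$, in which case it is identified with its gain $L$.

**Definition 2 (Noise margins).** A controller is *$p$-stabilizing at level $\sigma$* if $J_p(u,x_0;\sigma)<\infty$ for every $x_0$. The margins

$$\sigma_{\rm st}\le\sigma_{\rm lin}\le\sigma_{\rm all}$$

are the suprema of the levels at which a static, a linear, or a causal controller, respectively, is $p$-stabilizing. The supremum of the empty set is taken to be zero.

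The margins do not depend on $Q$ and $R$. Finite risk implies $\|x_t\|_p\to0$ by dominated convergence. Conversely, the risk is finite if $\sum_t(\|x_t\|_p^2+\|u_t\|_p^2)<\infty$, by Minkowski's inequality.

**Problem 1 (Price of linearity).** Find the smallest $K$ such that $\sigma_{\rm all}\le K\sigma_{\rm lin}$ for every plant of type $\xi$, and find a design that attains it.

The second problem compares a design algorithm with the best static gain. For fixed $\xi$, $p$, and $K\ge1$, define the task $\mathsf D(K)$ as follows.

- *Input:* a plant of type $\xi$ with rational coefficient matrices, $Q=I$, $R=I$, and a positive integer $\beta$ written in unary.
- *Promise:* some static gain $L$ satisfies $J_p(L,x_0;K)\le\beta|x_0|^2$ for every $x_0$.
- *Output:* a rational static gain that is $p$-stabilizing at level $1$.

The unary encoding excludes difficulty caused merely by exponentially large costs.

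**Problem 2 (Price of tractability).** Find the threshold in $K$ above which $\mathsf D(K)$ is solvable in polynomial time.

## 3 Proposed method: solution to Problem 1

### 3.1 Hypercontractive Riccati equations

**Definition 3 (Hypercontractivity constant).** Let $H=H_p(\xi)$ be the smallest nonnegative constant such that

$$
\|c+\omega^\top\xi\|_p^2\le c^2+H^2|\omega|^2
\qquad\text{for all }c\in\mathbb R,\ \omega\in\mathbb R^d.
\tag{3}
$$

Lemma 1 in Appendix A recalls that $\sqrt{p-1}\le H<\infty$, and that the constant of a vector with independent blocks is the largest constant of its blocks.

**Example 1 (Gaussian and sign parameters).** For standard normal or uniform $\pm1$ sources, $H=\sqrt{p-1}$ (Nelson, 1973; Bonami, 1970).

**Example 2 (Cost variance).** A symmetric scalar source with $\kappa:=\mathrm E[\xi^4]$ satisfies $\|c+\omega\xi\|_4^4=c^4+6c^2\omega^2+\kappa\omega^4$. Hence $H_4=\max\{\sqrt3,\kappa^{1/4}\}$. Independent normal and Laplace entries, the two distributions simulated by Ito et al. (2023), give $H_4=\sqrt3$.

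**Example 3 (Rare faults).** For the standardized indicator of an event of probability $\pi$, we have $H\ge\|\xi\|_p\ge(1-\pi)^{1/2}\pi^{1/p-1/2}$. This diverges as $\pi\to0$.

**Definition 4 (Hypercontractive Riccati equations).** Given the actual level $\sigma$, let $\mathcal E$ denote expectation over the matrices $(A,B)$ of (1) at level $H\sigma$. For $X\succeq0$, put

$$
\begin{aligned}
G(X)&:=\mathcal E[B^\top XB+R]^{-1}\,\mathcal E[B^\top XA],\\
F(X)&:=Q+\mathcal E[A^\top XA]-\mathcal E[A^\top XB]\,G(X).
\end{aligned}
$$

The hypercontractive Riccati equations are

$$
\Pi=F(\Pi),\qquad L=G(\Pi).
\tag{4}
$$

**Remark 1 (The corresponding weight).** If $\Lambda_t$ has a continuous, everywhere positive density $f$, then (4) is the WSR equation with weight

$$
w(\Lambda)=H^{-kd}f(\Lambda/H)/f(\Lambda).
$$

For Gaussian parameters, $w(\Lambda)\propto\exp(\theta|\Lambda|^2)$ with $\theta=(p-2)/(2p-2)$. The weight does not depend on $(\Pi,L)$, so (4) is an algebraic Riccati equation. For other sources, (4) remains well defined even when no such density ratio exists.

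**Theorem 1 (Risk guarantee).** *Suppose that some causal controller has finite mean cost at level $H\sigma$ for every $x_0$. Then the iteration $\Pi_0=0$, $\Pi_{i+1}=F(\Pi_i)$ converges to a matrix $\Pi_*\succ0$, and $(\Pi_*,L_*)$ with $L_*:=G(\Pi_*)$ solves (4). For every $x_0$,*

$$
J_p(L_*,x_0;\sigma)\le x_0^\top\Pi_*x_0
\le\inf_{u\ {\rm causal}}J_2(u,x_0;H\sigma)
\le\inf_{u\ {\rm causal}}J_p(u,x_0;H\sigma).
\tag{5}
$$

*Consequently, every plant of type $\xi$ satisfies $\sigma_{\rm all}\le H\sigma_{\rm st}$.*

*Proof.* See Appendix B. ∎

**Remark 2 (Contribution of Theorem 1).** The left side of (5) refers to the actual, unweighted distribution of the cost. Under $L_*$, Markov's inequality gives $\Pr(J\ge z)\le(x_0^\top\Pi_*x_0/z)^{p/2}$ for $z>0$. By Hölder's inequality, the mean of the worst fraction $\alpha$ of the outcomes is at most $\alpha^{-2/p}x_0^\top\Pi_*x_0$. This tail average is the statistic that Ito et al. (2023) estimate by simulation.

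### 3.2 Optimality among all linear controllers

Let $\zeta_t$ and $\zeta'_t$ be independent copies of a scalar projection $\omega^\top\xi$. Consider the plant with state $x=(y,r)\in\mathbb R^2$ given by

$$
\begin{aligned}
y_{t+1}&=a(1+\sigma\zeta_t)(y_t+u_t)+\epsilon r_t,\\
r_{t+1}&=(1-h)r_t+\sigma\zeta'_tu_t,
\end{aligned}
\tag{6}
$$

together with the threshold feedback

$$
u_t=\begin{cases}-y_t&\text{if }|y_t|>|r_t|,\\ 0&\text{otherwise.}\end{cases}
\tag{7}
$$

**Theorem 2 (Limit of linear feedback).** *For every $K\in[1,H)$, the parameters $\omega,a,\epsilon,h$ can be chosen so that the following hold.*

1. *The feedback (7) is $p$-stabilizing at level $K$.*
2. *At every level $\sigma\ge1$, every linear controller has infinite risk from $x_0=(0,1)$.*

*Proof.* See Appendix C. ∎

**Corollary 1 (Solution to Problem 1).** *Over the plants of type $\xi$ with $0<\sigma_{\rm all}<\infty$,*

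$$
\sup\frac{\sigma_{\rm all}}{\sigma_{\rm lin}}
=\sup\frac{\sigma_{\rm all}}{\sigma_{\rm st}}
=H_p(\xi).
$$

*Both suprema are unchanged if the plants are restricted to $n=2$, $m=1$, and $k=2$.*

*Proof.* Theorem 1 gives the upper bounds. The plant of Theorem 2 has $\sigma_{\rm lin}\le1$ and $K\le\sigma_{\rm all}\le H$. Let $K$ increase to $H$. ∎

**Remark 3 (Contribution of Theorem 2).** Every WSR equation returns a static gain. Thus no weight can guarantee the comparison in (5) with a factor below $H$, even if the right side is multiplied by an arbitrary constant. By Example 3, the loss in the plane is unbounded over all sources.

Two states are necessary for any loss. If $n=1$, every controller satisfies $\|x_{t+1}\|_p\ge\inf_L\|A_t-B_tL\|_p\,\|x_t\|_p$, so the three margins coincide.

**Remark 4 (Mechanism).** The parameters make the uncontrolled mode $y$ unstable in the $p$-th moment but stable in a moment $q$ slightly above two. The threshold feedback acts only on rare excursions of $y$, and needs only a damping $h$ of order $\epsilon^q$. A linear controller must treat rare and ordinary excursions alike. Up to logarithmic factors, it then injects variance of order $\epsilon^2$ into $r$, which exceeds that damping.

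## 4 Proposed method: solution to Problem 2

Theorem 2 leaves open the possibility of an efficient procedure that always comes close to the best static gain. The next result shows that the same constant limits such procedures.

**Theorem 3 (Limit of efficient design).** *Fix the source $\xi$ and $p>2$.*

1. *If $K>H$, a rounded Riccati iteration solves $\mathsf D(K)$ in polynomial time. Its output satisfies $J_p(L,x_0;1)\le2\beta|x_0|^2$. This holds even if the promise is made only for some causal controller.*
2. *If $1\le K<H$, it is NP-hard to distinguish inputs satisfying the promise of $\mathsf D(K)$ from inputs whose plant has no $p$-stabilizing static gain at any level $\sigma\ge1$. Moreover, $\mathsf D(K)$ has no polynomial-time algorithm unless P = NP.*

*Proof.* See Appendix D. ∎

**Remark 5 (Contribution of Theorem 3).** The hardness holds with full state measurement, a known distribution, and no constraints on the gain. In particular, static $p$-stabilizability is NP-hard to decide for every $p>2$ and every source. Together, Theorems 2 and 3 show that the factor attained by (4) is optimal in two independent senses. It cannot be improved against nonlinear feedback with unlimited computation. Unless P = NP, it cannot be improved against static gains with polynomial computation.

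## 5 Numerical examples

Both examples use a standard normal source and $p=4$, so $H=\sqrt3$. The numbers come from exact moment formulas.

### 5.1 Effect of the weight

Consider $x_{t+1}=(1+\sigma\xi_t)x_t+u_t$ with $\sigma=0.1$ and $Q=1$. The Riccati equation at a design level $s\in(0,1)$ gives $L=s^2+1/\Pi$, and $L\to s^2$ as $R\to\infty$. In closed loop, each step multiplies the fourth moment by

$$(1-L)^4+6(1-L)^2\sigma^2+3\sigma^4.$$

The risk-neutral gain tends to $0.01$, for which this factor is about $1.020$. Its cost therefore has infinite variance for large $R$. The gain from (4) tends to $0.03$, for which the factor is about $0.942$.

### 5.2 A nearly extremal plant

In (6), take $a=0.95$, $\omega=0.2$, and $K=1.6$. Then

$$
\|a(1+K\zeta_t)\|_2^2\approx0.995,\qquad \|a(1+\zeta_t)\|_4^4\approx1.014.
$$

These values meet the requirements of Appendix C. For sufficiently small $\epsilon$ and the value of $h$ chosen there,

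$$
0.92<\sigma_{\rm st}\le\sigma_{\rm lin}\le1,\qquad 1.6\le\sigma_{\rm all}\le\sqrt3.
$$

## 6 Conclusion

For moment orders $p>2$, the hypercontractivity constant of the source is the exact worst-case loss in noise margin caused by linear feedback. It is also the threshold for polynomial-time design of static gains, unless P = NP. One algebraic Riccati equation attains this factor and bounds the tail of the actual cost.

These are worst-case statements, and the extremal plants contain a slow mode. Other weights may do better on particular plants. The exact loss for risk-seeking orders $p<2$, and the best factor achievable by efficiently designed nonlinear controllers, are not determined here.

## Appendix

### A Supporting results

Taylor's theorem gives a constant $C_p$ such that, for all real $x$ and $y$,

$$
|x+y|^p\le|x|^p+p|x|^{p-2}xy+C_p\big(|x|^{p-2}y^2+|y|^p\big).
\tag{8}
$$

The first lemma collects standard facts.

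**Lemma 1 (Properties of $H$).** *We have $\sqrt{p-1}\le H_p(\xi)<\infty$. For independent sources, $H_p((\xi_1,\xi_2))=\max\{H_p(\xi_1),H_p(\xi_2)\}$.*

*Proof.* By homogeneity and continuity, it suffices to check (3) for $c=1$. Inequality (8) gives $\|1+\omega^\top\xi\|_p^p\le1+C(|\omega|^2+|\omega|^p)$ for some $C$. Also,

$$(1+H^2|\omega|^2)^{p/2}\ge1+\max\{H^2|\omega|^2,H^p|\omega|^p\}.$$

Hence (3) holds for large $H$. The lower bound follows from the expansion $\|1+\omega^\top\xi\|_p^2=1+(p-1)|\omega|^2+o(|\omega|^2)$.

Now let $H$ be the larger constant of two independent sources. Applying (3) conditionally on $\xi_1$, and then Minkowski's inequality, gives

$$
\|c+\omega_1^\top\xi_1+\omega_2^\top\xi_2\|_p^2
\le\big\|(c+\omega_1^\top\xi_1)^2+H^2|\omega_2|^2\big\|_{p/2}
\le c^2+H^2(|\omega_1|^2+|\omega_2|^2).
$$

The reverse inequality between the constants follows by setting $\omega_1=0$ or $\omega_2=0$. ∎

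**Lemma 2 (Risk certificate).** *Given $L$, put $M^{(j)}:=A^{(j)}-B^{(j)}L$. If $X\succeq0$ satisfies*

$$
Q+L^\top RL+M^{(0)\top}XM^{(0)}+H^2\sigma^2\sum_{j\ge1}M^{(j)\top}XM^{(j)}\preceq X,
\tag{9}
$$

*then $J_p(L,x_0;\sigma)\le x_0^\top Xx_0$ for every $x_0$.*

*Proof.* Put $S:=Q+L^\top RL$ and

$$Y_t:=\sum_{s<t}x_s^\top Sx_s+x_t^\top Xx_t.$$

Let $\|\cdot\|_{p,t}$ denote the $L^p$ norm conditional on $\Lambda_0,\dots,\Lambda_{t-1}$. Each component of $X^{1/2}x_{t+1}$ is affine in $\Lambda_t$, and $\Lambda_t$ satisfies (3) by Lemma 1. Therefore

$$
\begin{aligned}
\|x_{t+1}^\top Xx_{t+1}\|_{p/2,t}
&\le\sum_i\big\|[X^{1/2}x_{t+1}]_i\big\|_{p,t}^2\\
&\le|X^{1/2}M^{(0)}x_t|^2+H^2\sigma^2\sum_{j\ge1}|X^{1/2}M^{(j)}x_t|^2\\
&\le x_t^\top(X-S)x_t.
\end{aligned}
$$

It follows that $\|Y_{t+1}\|_{p/2,t}\le Y_t$, so $\mathrm E[Y_t^{p/2}]\le Y_0^{p/2}$. Dropping the terminal term of $Y_t$ and applying monotone convergence proves the claim. ∎

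**Lemma 3 (Monotonicity).** *For a linear controller, $J_p(u,x_0;\sigma)$ is nondecreasing in $\sigma$.*

*Proof.* With the other noise vectors fixed, the trajectory is affine in $\sigma\Lambda_t$. The $(p/2)$-th power of a finite-horizon cost is therefore convex in this vector. For convex $\varphi$, centered $Z$, and $\vartheta\in[0,1]$,

$$
\mathrm E\varphi(\vartheta Z)\le\vartheta\,\mathrm E\varphi(Z)+(1-\vartheta)\varphi(0)\le\mathrm E\varphi(Z).
$$

Lower the noise level at one time step after another, and then let the horizon tend to infinity. ∎

**Lemma 4 (A critical scalar factor).** *Let $1\le K<H$. There are a rational vector $\omega\ne0$, a rational $a\in(0,1)$, and $q\in(2,p)$ such that $\zeta:=\omega^\top\xi$ satisfies*

$$
\lambda:=\|a(1+\zeta)\|_p>1,\qquad \gamma:=\|a(1+K\zeta)\|_q<1.
\tag{10}
$$

*Proof.* Inequality (3) fails when $H$ is replaced by $K$. By continuity and homogeneity, it fails with $c=1$ and some rational $\omega\ne0$. Thus $\|1+\zeta\|_p>\|1+K\zeta\|_2>1$. Choose a rational number $1/a$ strictly between these two norms. Continuity of the $L^q$ norm in $q$ gives (10). ∎

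In Appendices C and D.2, these parameters are fixed, and we write

$$
\varsigma:=\|\zeta\|_2>0,\qquad \mu:=\max\{1,\|a(1+K\zeta)\|_p\}.
$$

Constants in those appendices depend only on $\xi,p,K$ and these fixed choices.

### B Proof of Theorem 1

By dynamic programming (De Koning, 1982), $x_0^\top\Pi_ix_0$ is the smallest mean cost over $i$ steps at level $H\sigma$, among all causal controllers. The sequence $\Pi_i$ is therefore nondecreasing, and it is bounded by hypothesis. Its limit satisfies $\Pi_*=F(\Pi_*)\succeq Q$ and the second inequality in (5). The third inequality is $J_2\le J_p$.

Equation (4) can be rewritten as

$$
\Pi_*=Q+L_*^\top RL_*+\mathcal E[(A-BL_*)^\top\Pi_*(A-BL_*)].
$$

This is (9) with equality, so Lemma 2 gives the first inequality in (5).

Finally, if a causal controller is $p$-stabilizing at level $s$, the argument above yields a $p$-stabilizing static gain at level $s/H$. Hence $\sigma_{\rm all}\le H\sigma_{\rm st}$. ∎

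### C Proof of Theorem 2

Take $\omega,a,q$ from Lemma 4. Define

$$
\nu:=1+K\|\zeta\|_p,\qquad c_2:=\nu^p+2,\qquad
c_1:=\frac{(2\mu)^pc_2}{1-\gamma},\qquad
c_3:=c_1(1-\gamma)^{1-q}+2^pc_2,
$$

and set

$$
h:=2c_3\epsilon^q.
\tag{11}
$$

We prove both statements for all sufficiently small $\epsilon>0$. In particular, we assume $\epsilon\le1$ and $h\le1/2$.

#### C.1 The threshold feedback succeeds at level $K$

Let

$$
V(y,r):=|r|^p+c_1|r|^{p-q}|y|^q+c_2|y|^p.
$$

Both $V$ and the closed loop are positively homogeneous, so we normalize $\max\{|y|,|r|\}=1$. A superscript $+$ denotes the next state.

Suppose first that $|y|\le|r|=1$. Then $u=0$ and $|r^+|=1-h$. Minkowski's inequality and convexity give

$$
\begin{aligned}
\mathrm E|y^+|^q&\le(\gamma|y|+\epsilon)^q\le\gamma|y|^q+(1-\gamma)^{1-q}\epsilon^q,\\
\mathrm E|y^+|^p&\le(\mu|y|+\epsilon)^p\le2^p(\mu^p|y|^q+\epsilon^q).
\end{aligned}
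$$

By the choice of constants,

$$
\mathrm EV(x^+)\le1-h+c_1|y|^q+c_3\epsilon^q\le V(x)-h/2.
$$

Suppose next that $|r|<|y|=1$. Then $u=-y$, so $|y^+|\le\epsilon$ and $\|r^+\|_p\le\nu$. For small $\epsilon$,

$$
\mathrm EV(x^+)\le\nu^p+(c_1\nu^{p-q}+c_2)\epsilon^q\le c_2-1\le V(x)-1.
$$

For every $x$, the function $V$ lies between $\max\{|y|,|r|\}^p$ and $1+c_1+c_2$ times that quantity. Hence $\mathrm EV(x_t)$ decays geometrically. Since $|u_t|\le|x_t|$, the risk is finite.

#### C.2 Every linear controller fails at level 1

By Lemma 3, it suffices to treat $\sigma=1$. Suppose that a linear controller has finite risk from $(0,1)$. Below, $c,C>0$ may change from line to line. Neither they nor the required smallness of $\epsilon$ depend on the controller.

**Step 1: a restart with uniformly bounded inputs.** For $s\ge0$, let $(x^s_t,u^s_t)_{t\ge s}$ be the closed-loop trajectory started at time $s$ from $(0,1)$, with all earlier states set to zero. It depends only on the noise at times $s$ and later. Put

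$$
\Gamma(s):=\sup_{t\ge s}\|x_t^s\|_p,\qquad \Gamma_*:=\inf_s\Gamma(s).
$$

Then $1\le\Gamma_*\le\Gamma(0)<\infty$.

The variable $\zeta'_t$ enters only by adding $(0,\zeta'_tu_t)$ to $x_{t+1}$. Linearity therefore gives, for $s\le t<t'$,

$$
x^s_{t'}-\mathrm E_{\zeta'_t}[x^s_{t'}]=\zeta'_t\,u^s_t\,x^{t+1}_{t'}.
$$

The three factors on the right are independent. Taking $L^p$ norms and the supremum over $t'$ yields

$$
\|\zeta\|_p\,\|u_t^s\|_p\,\Gamma_*\le2\Gamma(s).
$$

Choose $s$ with $\Gamma(s)\le2\Gamma_*$, and relabel it as time zero. We obtain a linear controller whose trajectory from $(0,1)$ satisfies

$$
\sup_t\|x_t\|_p<\infty,\qquad \|\zeta\|_p\|u_t\|_p\le4\quad\text{for all }t.
\tag{12}
$$

**Step 2: polynomial bounds on the states.** From (6) and (12), $\|r_{t+1}\|_p\le(1-h)\|r_t\|_p+4$. Thus $\|r_t\|_p\le4/h$. Put $v_t:=y_t+u_t$, so that

$$
v_{t+1}=a(1+\zeta_t)v_t+\epsilon r_t+u_{t+1}.
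\tag{13}
$$

Then $\|v_{t+1}\|_p\ge\lambda\|v_t\|_p-C/h$. Since $\lambda>1$ and $\sup_t\|v_t\|_p$ is finite,

$$
\sup_t\|v_t\|_p\le C/h.
\tag{14}
$$

**Step 3: a window with little input energy.** The second moments $m_t:=\mathrm E[r_t^2]$ satisfy

$$
m_{t+1}=(1-h)^2m_t(1+g_t),\qquad
g_t:=\frac{\varsigma^2\,\mathrm E[u_t^2]}{(1-h)^2m_t}\ge0.
$$

Let $T:=\lfloor1/h\rfloor$. Since $(1-h)^{2T}\ge1/16$ and $m_T\le16/h^2$,

$$
m_t\ge\frac1{16}\quad(t\le T),\qquad
\sum_{t<T}\log(1+g_t)\le\log\frac{256}{h^2}.
$$

Put $\tau:=\lceil\log^2(1/\epsilon)\rceil$. The set $\{0,\dots,T-1\}$ contains at least $c/(h\tau)$ disjoint windows of $\tau+1$ consecutive times. Also, $\log(256/h^2)\le C\tau$. Hence some window $W=\{t_0,\dots,t_0+\tau\}$ satisfies

$$\sum_{t\in W}\log(1+g_t)\le Ch\tau^2.$$

This bound tends to zero with $\epsilon$. Write $\bar m:=m_{t_0}$ and $\eta:=\tau\sqrt h/\epsilon$. For small $\epsilon$ and all $t\in W$,

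$$
\bar m/2\le m_t\le2\bar m,\qquad \|u_t\|_2\le C\eta\epsilon\sqrt{\bar m}.
\tag{15}
$$

Because $q>2$, equation (11) implies $\tau\eta\to0$ as $\epsilon\to0$.

**Step 4: the controller barely reacts in this window.** By (6) and pointwise minimization over $v_t$,

$$
\mathrm E[y_{t+1}^2]
=\mathrm E[(av_t+\epsilon r_t)^2+\varsigma^2(av_t)^2]
\ge\frac{\varsigma^2}{1+\varsigma^2}\,\epsilon^2m_t.
$$

Together with (15), this gives

$$
\|v_t\|_2\ge c\epsilon\sqrt{\bar m}\qquad(t_0<t\le t_0+\tau).
\tag{16}
$$

The plant is a deterministic linear system driven by the innovations $(a\zeta_sv_s,\zeta'_su_s)$. Since the controller is linear, induction on $t$ gives deterministic numbers $\bar u_t,\alpha_{t,s},\alpha'_{t,s}$ such that

$$
u_t=\bar u_t+\sum_{s<t}\big(\alpha_{t,s}\zeta_sv_s+\alpha'_{t,s}\zeta'_su_s\big).
\tag{17}
$$

All terms in (17) are mutually orthogonal in $L^2$. Hence $|\alpha_{t,s}|\,\varsigma\|v_s\|_2\le\|u_t\|_2$. By (15) and (16),

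$$
|\alpha_{t,s}|\le C\eta\qquad(t_0<s<t\le t_0+\tau).
\tag{18}
$$

**Step 5: the $p$-th moment grows too much.** Put $t_1:=t_0+1$. Define

$$
\mathcal PZ:=\mathrm E'\big[Z-\mathrm E_{\zeta_{t_1}}Z\big],
$$

where $\mathrm E'$ averages over all $\zeta'_s$ with $s\ge t_1$. Then $\|\mathcal PZ\|_p\le2\|Z\|_p$.

We have $\mathcal P(\zeta'_su_s)=0$ for every $s$. For $s<t_1$ this term does not involve $\zeta_{t_1}$, and for $s\ge t_1$ it is removed by $\mathrm E'$. Consequently, $\mathcal Pr_t=0$ for all $t$. Furthermore,

$$
\mathcal P(\zeta_sv_s)=
\begin{cases}
0&\text{if }s<t_1,\\
\zeta_{t_1}v_{t_1}&\text{if }s=t_1,\\
\zeta_s\,\mathcal Pv_s&\text{if }s>t_1.
\end{cases}
$$

Put $b:=\|\zeta_{t_1}v_{t_1}\|_p$ and $n_t:=\|\mathcal Pv_t\|_p$. By (16) and $\bar m\ge1/16$, we have $b\ge c\epsilon$. Applying $\mathcal P$ to (13) and (17) gives

$$n_{t_1+1}=|a+\alpha_{t_1+1,t_1}|\,b\ge ab/2.$$

For $t_1<t<t_0+\tau$, the variable $\zeta_t$ is independent of $\mathcal Pv_t$. Thus (13), (17), and (18) give

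$$
n_{t+1}\ge\lambda n_t-C\eta\Big(b+\sum_{s=t_1+1}^tn_s\Big).
$$

If $n_{t_1+1},\dots,n_t$ is nondecreasing, the bracket is at most $(2/a+\tau)n_t$. Since $\tau\eta\to0$, induction shows that $n_{t+1}\ge\lambda'n_t$ throughout this range, where $\lambda':=(1+\lambda)/2>1$. Therefore

$$
\|v_{t_0+\tau}\|_p\ge c\,\epsilon\,(\lambda')^{\tau}.
$$

As $\tau\ge\log^2(1/\epsilon)$, the right side grows faster than every power of $1/\epsilon$. This contradicts (11) and (14) for small $\epsilon$. ∎

### D Proof of Theorem 3

#### D.1 The algorithm for $K>H$

Fix a rational level $K'\in[H,K]$. In this subsection, $F$, $G$, and $\Pi_i$ are the Riccati maps and iterates with expectations taken at level $K'$.

The map $F$ is monotone in its argument and in the level. It satisfies $F(X)\succeq I$ and $F(\vartheta X)\succeq\vartheta F(X)$ for $X\succeq0$ and $\vartheta\in[0,1]$. These facts follow by writing $x^\top F(X)x$ as a minimum over the input. The promise and $J_2\le J_p$ therefore imply $\Pi_i\preceq\beta I$ for all $i$.

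Put $\delta:=1/(16n\beta^2)$ and $X_0:=0$. To obtain $X_{i+1}$, round the entries of $F(X_i)$ symmetrically to the nearest multiples of $\delta/n$, and subtract $(\delta/2)I$. Then

$$
(1-\delta)F(X_i)\preceq F(X_i)-\delta I\preceq X_{i+1}\preceq F(X_i).
$$

By induction, $(1-\delta)^i\Pi_i\preceq X_i\preceq\Pi_i$.

The traces of $\Pi_i$ are nondecreasing and at most $n\beta$. Hence some $i<4n\beta$ satisfies $\Pi_{i+1}\preceq\Pi_i+I/4$. For this index,

$$
F(X_i)\preceq\Pi_{i+1}\preceq X_i+(i\delta\beta+1/4)I\preceq X_i+I/2.
$$

The algorithm stops at the first index with $F(X_i)\preceq X_i+I/2$ and returns $L=G(X_i)$. Since $K'\ge H$, the matrix $2X_i$ satisfies (9) with $\sigma=1$. Lemma 2 gives $J_p(L,x_0;1)\le2\beta|x_0|^2$.

There are at most $4n\beta$ iterations. The matrices $X_i$ have bounded entries and a fixed denominator, so each iteration uses rational linear algebra of polynomial bit length. This proves the first statement.

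#### D.2 Hardness for $K<H$

We reduce from positive 1-in-3 satisfiability, which is NP-complete (Schaefer, 1978). An instance has Boolean variables $b_1,\dots,b_{N_0}$ and a list of triples $(i,j,l)$. It asks for an assignment with $b_i+b_j+b_l=1$ for every listed triple.

**Construction.** Let $e_0,\dots,e_{N_0}$ be the standard basis of $\mathbb R^{N_0+1}$. Let $f_1,\dots,f_N$ enumerate the following linear maps of $(z,u)\in\mathbb R\times\mathbb R^{N_0}$:

$$
\begin{aligned}
&[u]_j\,e_j\quad\text{and}\quad(z-[u]_j)(e_0-e_j)&&\text{for each variable }j,\\
&z\,(e_i+e_j+e_l-e_0)&&\text{for each triple }(i,j,l).
\end{aligned}
\tag{19}
$$

The state consists of $y\in\mathbb R^{N_0+1}$, a scalar $r$, and scalars $z^{(1)},\dots,z^{(\tau)}$. The input consists of $u\in\mathbb R^{N_0}$ and a scalar $v$. Write $z:=z^{(\tau)}$ and $z^{(0)}:=v$. The dynamics are

$$
\begin{aligned}
y_{t+1}&=\sigma\sum_{i=1}^N\zeta_{i,t}f_i(z_t,u_t)+\sigma\epsilon\,\zeta_{0,t}\,r_te_0,\\
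z^{(j)}_{t+1}&=a(1+\sigma\zeta''_{j,t})\,z_t^{(j-1)}\qquad(1\le j\le\tau),\\
r_{t+1}&=(1-h)r_t+\sigma\zeta'_t\,(v_t-[y_t]_0).
\end{aligned}
\tag{20}
$$

All noise variables are independent copies of $\zeta$ from Lemma 4. Fix a rational $c_0$ with $0<c_0\le\min\{1/2,\varsigma^4/8\}$, and set

$$
\tau:=\kappa_1\lceil\log_2N\rceil,\qquad
\epsilon:=N^{-\kappa_2},\qquad
h:=c_0\epsilon^2,\qquad
\beta:=N^{\kappa_3}.
$$

The integers $\kappa_1,\kappa_2,\kappa_3$ are chosen sufficiently large, in this order, independently of the instance. In particular, we require $\varsigma\lambda^\tau\ge14$. The result is a valid input of polynomial size.

**A stabilizing gain at level 1 gives an assignment.** Suppose that a static gain is $p$-stabilizing at $\sigma=1$. Let $\phi=(\phi_0,\dots,\phi_{N_0})$ be its block from $y$ to $v$. Thus $v$ equals $\phi^\top y$ plus a linear function of the other states. At time $t+1$, those other states do not involve $\zeta_{0,t},\dots,\zeta_{N,t}$.

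First, we show that $\phi_0>1/2$. The coefficient of $\zeta_{0,t}$ in $v_{t+1}-[y_{t+1}]_0$ is $(\phi_0-1)\epsilon r_t$. Hence $m_t:=\mathrm E[r_t^2]$ satisfies

$$
m_{t+2}\ge(1-h)^2m_{t+1}+\varsigma^4\epsilon^2(\phi_0-1)^2m_t.
$$

If $\phi_0\le1/2$, this gives $m_{t+2}\ge(1-2h)m_{t+1}+2hm_t$. Starting from $r_0=1$, we obtain $m_t\ge(1-h)^2$ for all $t$. This contradicts $\|x_t\|_p\to0$.

Second, we show that some $\ell\in\mathbb R^{N_0}$ satisfies

$$
|\phi^\top f_i(1,\ell)|<1/14\qquad(1\le i\le N).
\tag{21}
$$

Otherwise, homogeneity gives $\max_i|\phi^\top f_i(z,u)|\ge|z|/14$ for all $(z,u)$. Condition on all noise variables except $\zeta_{1,t},\dots,\zeta_{N,t}$. The conditional variance of $v_{t+1}$ is then at least $(\varsigma z_t/14)^2$. Conditional Jensen's inequality gives $\|v_{t+1}\|_p\ge\varsigma\|z_t\|_p/14$. By independence along the chain in (20),

$$
\|z_{t+1+\tau}\|_p=\lambda^\tau\|v_{t+1}\|_p\ge\|z_t\|_p.
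$$

Starting from $z_0=1$, this again contradicts $\|x_t\|_p\to0$.

For each $j$, one of $|[\ell]_j|$ and $|1-[\ell]_j|$ is at least $1/2$. Thus (19) and (21) give $b_j\in\{0,1\}$ with $|\phi_j-b_j\phi_0|<1/7$. Since $\phi_0>1/2$, we have $b_j=1$ exactly when $\phi_j>\phi_0/2$. For each listed triple,

$$
\phi_0\,|b_i+b_j+b_l-1|<\frac37+\frac1{14}=\frac12.
$$

Therefore $b_i+b_j+b_l=1$. A satisfying assignment can be read from the gain in polynomial time.

**An assignment gives a good gain at level $K$.** Let $b$ be a satisfying assignment. Put $\phi:=(1,b_1,\dots,b_{N_0})$, and use the static controller

$$
[u_t]_j=(1-b_j)z_t,\qquad v_t=\phi^\top y_t.
$$

Then $\phi^\top f_i(z_t,u_t)=0$ and $e_0^\top f_i(z_t,u_t)\in\{0,\pm z_t\}$ for every $i$. At level $K$, it follows that

$$
v_{t+1}=K\epsilon\,\zeta_{0,t}r_t,\qquad v_{t+1}-[y_{t+1}]_0=\Xi_tz_t,
\tag{22}
$$

where $\Xi_t$ is a fixed linear combination of $\zeta_{1,t},\dots,\zeta_{N,t}$ with coefficients in $\{0,\pm K\}$.

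Put $D:=\tau+2$. For $t\ge D$, equations (20) and (22) give

$$
r_{t+1}=(1-h)r_t+\epsilon\,\Theta_tr_{t-D},
\tag{23}
$$

where

$$
\Theta_t:=K^2\zeta'_t\,\Xi_{t-1}\,\zeta_{0,t-D}\prod_{j=1}^\tau a(1+K\zeta''_{j,\,t-D+j}).
$$

Each noise channel occurs in $\Theta_t$ at a fixed time offset from $t$. Different values of $t$ therefore use disjoint sets of noise variables. For $t<D$, the forcing term in the update of $r$ depends only on $x_0$ and those members of the corresponding set whose time indices are nonnegative. Consequently, $\Theta_t$ is independent of $(r_0,\dots,r_t)$. It satisfies

$$
\mathrm E\Theta_t=0,\qquad
\|\Theta_t\|_2\le CN\gamma^\tau,\qquad
\|\Theta_t\|_p\le CN\mu^\tau.
$$

Since $\gamma<1$ and $p>2$, we can choose $\kappa_1$ and then $\kappa_2$ so that, for all $N\ge2$,

$$
C_p\big(\|\Theta_t\|_2^2+\epsilon^{p-2}\|\Theta_t\|_p^p\big)\le c_0/2.
$$

Let $\rho_t:=\mathrm E|r_t|^p$. Apply (8) to (23). The linear term has mean zero, and Hölder's inequality gives

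$$
\begin{aligned}
\rho_{t+1}
&\le(1-h)\rho_t+C_p\Big(\epsilon^2\|\Theta_t\|_2^2\,\rho_t^{1-2/p}\rho_{t-D}^{2/p}
+\epsilon^p\|\Theta_t\|_p^p\,\rho_{t-D}\Big)\\
&\le(1-h/2)\max\{\rho_t,\rho_{t-D}\}.
\end{aligned}
\tag{24}
$$

It remains to bound the risk polynomially. Let $|x_0|\le1$, and note that $\mu^\tau=N^{O(1)}$. For $t\le\tau$, the variable $z_t$ is an initial state component or $v_0$, multiplied by at most $\tau$ chain factors. By (20) and (22), $\rho_t\le N^{O(1)}$ for $t\le D$. Inequality (24) then gives

$$
\rho_t\le N^{O(1)}(1-h/2)^{\lfloor t/(D+1)\rfloor}\qquad(t\ge0).
$$

By (20) and (22), every other state and input component at time $t$ has $L^p$ norm at most

$$
N^{O(1)}\Big(\mathbf 1_{\{t\le D\}}+\max_{\max\{0,t-D\}\le s\le t}\|r_s\|_p\Big).
$$

Both $D$ and $1/h$ are polynomially bounded in $N$. Summing the squared norms therefore bounds the risk by $N^{O(1)}$. By homogeneity, the promise of $\mathsf D(K)$ holds when $\kappa_3$ is large enough.

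**Conclusion of the reduction.** Satisfiable instances give inputs that satisfy the promise. Unsatisfiable instances give plants with no $p$-stabilizing static gain at level $1$, and hence, by Lemma 3, at any higher level. This proves the claimed NP-hardness.

Finally, suppose that $\mathsf D(K)$ has a polynomial-time algorithm. Run it on (20) for its polynomial time bound, read an assignment from its output, and check that assignment. The check succeeds exactly when the instance is satisfiable, so P = NP. ∎
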